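\documentclass[runningheads]{llncs}
\usepackage{amssymb, amsmath}
\usepackage{algorithmic, algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Rect}{\mathsf{Rect}}
\newcommand{\Sym}{\mathsf{Sym}}
\newcommand{\Slice}{\mathsf{Slice}}

\begin{document}

\title{Order $3$ Is Universal for Tensor Clustering and Tensor PCA}
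\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The slices of a noisy $3$-order tensor are easy to cluster once the signal
shows in the top eigenpair of a single slice. We prove that the question of
doing better in polynomial time contains the same question for tensors of
every order. We give a polynomial-time map that turns a low-rank
$m\times n\times n$ signal in Gaussian noise into a tensor of any even order
$k$ with $m^k\le n^2$. The map keeps the hidden cluster and sends the
conjectured computational threshold of the input to that of the output. Its
output noise is independent and Gaussian, up to a vanishing error in total
variation. Hence, for rectangular tensors, the hardness conjectures for
tensor PCA of all orders $d\ge3$ are equivalent, and so are those for planted
clusters. For cubical tensors we obtain a tight reduction from every odd order
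$d$ to every even order $k<d$, which was known only for $d>3k/2$.
\end{abstract}

\section{Introduction}

Suppose that each of $m$ individuals comes with a large matrix of noisy
measurements, and that an unknown group of them share a rank-one pattern.
The matrices are the slices of a $3$-order tensor, and finding the group is a
basic task of tensor clustering \cite{Feizi,WangZeng,LuoZhang}. The
multi-slice clustering (MSC) of Andriantsiory, Ben Geloun and Lebbah
\cite{MSC,MSC2} does this without being told the size of the group. It
compares the slices two at a time through their top eigenpairs, and its
guarantees require the pattern to be at least comparable to the noise in the
spectrum of one slice. The group can be identified at much weaker signals if
time is unlimited. Can a polynomial-time method do so too?

Such a question is open at every order. In tensor PCA, introduced by Richard
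and Montanari \cite{RM}, a rank-one signal is hidden in a cubical noise tensor
of order $d\ge3$ with $N$ entries. The known polynomial-time methods need a
signal of norm about $N^{1/4}$ \cite{HSS,HSSS,WEM}, far above the statistical
limit. Zhang and Xia \cite{ZhangXia}, Brennan and Bresler \cite{BB}, and Luo
and Zhang \cite{LuoZhang} explained barriers of this kind, for tensor PCA and
for clustering, by reductions from planted clique in $d$-uniform hypergraphs.
Each order thus has its own assumption, and Luo and Zhang \cite{LuoZhangOpen}
asked how such assumptions compare with the one for graphs. Recently, Bresler
and Harbuzova \cite{BH} related different orders of tensor PCA directly. They
showed, for instance, that hardness at order $7$ implies hardness at order
$4$, and they conjectured that hardness always passes to lower orders.

These reductions all keep or lower the order. This suggests that high order
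may really help an algorithm. A tensor of order $2p+1$ and side $m$ can be
read as an $m\times m^p\times m^p$ tensor, with the same threshold. But its two
long factors are then tensor products, with $\cO(m)$ parameters in place of
$m^p$, and one could hope to exploit this structure.

We show that any such gain would already be available at order $3$, with no
structure at all in the long factors. Our method replaces the pairwise
similarity matrix of MSC by a tensor that compares $k$ slices at a time.
After a correction of its noise, this tensor is an instance of the standard
model of order $k$, with the same hidden cluster, and it lies near its own
threshold when the input does (theorem \ref{thm1}). We know of no earlier
reduction between spiked Gaussian tensors that raises the order and stays at
the threshold. It has three consequences.
\begin{itemize}
\item For tensors with polynomially related sides, the hardness conjecture
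does not depend on the order $d\ge3$. This holds for tensor PCA and for
planted clusters, and for detection as well as recovery (theorem \ref{thm2}).
\item The single-slice spectral threshold is optimal for clustering slices,
up to constants and at all polynomial aspect ratios, if and only if planted
clusters are hard at every order (corollary \ref{cor1}).
\item For tensor PCA, the conjecture of \cite{BH} holds for every even target
order. In particular, order $5$ reduces to order $4$ (corollary \ref{cor2}).
\end{itemize}

Section \ref{pbm} defines the problems. Section \ref{method} presents the
reduction and the results, section \ref{comparison} compares them with earlier
work, and section \ref{ccl} lists what remains open. The two theorems are
proved in the supplementary material that follows the references.

\section{Problem formulation}\label{pbm}

\noindent{\bf Notation --}
Tensors are written $\cT,\cX,\dots$ and their horizontal slices
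$T_i=\cT(i,:,:)$, $X_i=\cX(i,:,:)$. For a matrix $M$, we write $M^t$ for the
transpose and $\|M\|$ for the operator norm. The euclidean norm of the entries
of a matrix or tensor is $\|\cdot\|_F$, and $[n]=\{1,\dots,n\}$. A
\emph{noise tensor} has independent standard normal entries. The total
variation distance between the laws of two random objects is $\TV$. As is
usual for Gaussian reductions, algorithms use real arithmetic and can sample
normal variables.

\medskip
We observe $\cT=\cX+\cZ$, where $\cX$ is the signal and $\cZ$ is a noise tensor.

\begin{definition}[Relative strength]
The relative strength of a signal $\cX$ with $N$ entries is
$\eps=\|\cX\|_F/N^{1/4}$.
\end{definition}

The conjectured computational threshold is at $\eps$ of order one. Merging
several modes into one does not change $\eps$. The signals of main interest
have rank one:
\begin{equation}\label{model}
\cT=\gamma\,\bw_1\otimes\cdots\otimes\bw_d+\cZ .
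\end{equation}
The factors are unit vectors from one of three families $\Omega_m\subset\R^m$:
\begin{itemize}
\item \emph{spherical}: all unit vectors;
\item \emph{binary}: the vectors with entries $\pm m^{-1/2}$;
\item \emph{cluster}: the vectors $m^{-1/4}\mathbf 1_J$ with $|J|=\sqrt m$,
where $m$ is a perfect square.
\end{itemize}
The first two give tensor PCA. In the third, the signal equals $\eps$ on a
block $J_1\times\cdots\times J_d$ and vanishes elsewhere. This is triclustering
when $d=3$, and it is the Gaussian analogue of hypergraph planted clique at the
critical size. Each family satisfies
$\Omega_m\otimes\Omega_{m'}\subset\Omega_{mm'}$.

\begin{definition}[The problems]
A \emph{shape} of order $d$ is a tuple $a=(a_1,\dots,a_d)$ of positive
integers. We consider three versions of \eqref{model}, indexed by a size
$m\to\infty$.
\begin{itemize}
\item $\Rect(a)$: the factors are $\bw_j\in\Omega_{m^{a_j}}$.
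\item $\Sym(d)$: the signal is $\gamma\,\bw^{\otimes d}$ with $\bw\in\Omega_m$.
\item $\Slice(p)$: the signal is $\gamma\,\bw\otimes\bu\otimes\bv$, where
$\bw\in\Omega_m$ and $\bu,\bv\in\R^{m^p}$ are arbitrary unit vectors.
\end{itemize}
\end{definition}

There are two tasks. \emph{Detection} asks to distinguish \eqref{model} from a
noise tensor, with both error probabilities tending to $0$. \emph{Recovery}
asks for a unit vector $\hat\bw$ such that $|\langle\hat\bw,\bw_1\rangle|\to1$
in probability. Success is required uniformly over the admissible factors. This
is equivalent to success for uniformly random factors, because an algorithm
can first apply random rotations, sign changes or permutations.

\begin{definition}[Below the threshold]\label{below}
A problem is \emph{solvable below the threshold} if some randomized
polynomial-time algorithm performs the task at a relative strength $\eps_m$
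with $\eps_m\to0$. Otherwise the problem is \emph{hard}.
\end{definition}

One may instead require $\eps_m=\cO(m^{-\eta})$ for some $\eta>0$, as in
\cite{BH}. All our results and proofs hold under either convention.

\section{Method}\label{method}

\noindent{\bf Similarity of $k$ slices --}
From now on $k\ge2$ is even.

\begin{definition}[Similarity tensor]
The similarity tensor of order $k$ of $\cX\in\R^{m\times n\times n}$ has the entries
\begin{equation}
\cS_k(\cX)(i_1,\dots,i_k)=\tr\big(X_{i_1}X_{i_2}^t\cdots X_{i_{k-1}}X_{i_k}^t\big),
\qquad i_1,\dots,i_k\in[m].
\end{equation}
\end{definition}

The trace removes the two long factors:
$\cS_k(\gamma\,\bw\otimes\bu\otimes\bv)=\gamma^k\bw^{\otimes k}$. More
generally, $\sum_s\gamma_s\bw_s\otimes\bu_s\otimes\bv_s$ is sent to
$\sum_s\gamma_s^k\bw_s^{\otimes k}$ if the $\bu_s$ are orthonormal and so are the
$\bv_s$. This covers several disjoint triclusters.

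The difficulty is the noise. The $m^k$ entries of $\cS_k(\cT)$ are built from
only $m$ matrices and are dependent, while an algorithm for order $k$ is only
guaranteed to work with independent noise. We proceed in two steps.

First, we split $\cT$ into $k$ independent copies and use one copy in each
position of the trace. Given the first $k-1$ copies, the trace is Gaussian,
and its covariance is a Gram matrix $\Gamma$ that we can compute. We prove
that $\|\Gamma\|$ is bounded. We can therefore make the noise exactly white by
adding noise with the complementary covariance.

Second, the conditional mean still contains cross terms between signal and
noise. Their norm can be a large power of $m$, so they cannot be neglected. A
change of basis between consecutive factors shows that the large cross terms
are bilinear in independent random frames. We prove that white noise hides
such a vector as soon as its covariance has small Frobenius norm. Below the
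threshold this is the case when $n\ge m^{k/2}$.

\begin{algorithm}
\caption{From order $3$ to order $k$}\label{algo}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE a tensor $\cT\in\R^{m\times n\times n}$ and an even integer $k$
\ENSURE a tensor $\cY$ of order $k$ and side $m$
\STATE Draw noise tensors $\cZ_2,\dots,\cZ_k$. Take a $k\times k$ orthogonal
matrix $Q$ with $Q_{j1}=k^{-1/2}$ for all $j$.
\STATE For $j\in[k]$, set $\cT^{(j)}\gets Q_{j1}\cT+\sum_{h\ge2}Q_{jh}\cZ_h$.
\STATE Set $A^{(j)}_i\gets T^{(j)}_i/\sqrt n$ for odd $j$, and
$A^{(j)}_i\gets (T^{(j)}_i)^t/\sqrt n$ for even $j$.
\STATE For $\alpha\in[m]^{k-1}$, set
$P_\alpha\gets A^{(1)}_{\alpha_1}\cdots A^{(k-1)}_{\alpha_{k-1}}$.
\STATE Form the matrix $\Gamma_{\alpha\beta}\gets\frac1n\tr(P_\alpha P_\beta^t)$.
\STATE If $\|\Gamma\|>3^k$, return a fresh noise tensor.
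\FOR{$i\in[m]$}
\STATE Draw $\bg_i\sim\cN(0,\,I-3^{-k}\Gamma)$ with fresh randomness.
\STATE For all $\alpha$, set
$\cY(\alpha,i)\gets3^{-k/2}\tr(P_\alpha A_i^{(k)})+\bg_i(\alpha)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Like MSC, algorithm \ref{algo} takes no cluster size as input. It does not
use the rank or the signal strength either.

\begin{theorem}\label{thm1}
Let $k\ge2$ be even, $r\ge1$ and $n\ge m^{k/2}$. Let
$\cX\in\R^{m\times n\times n}$ be a sum of at most $r$ rank-one tensors, with
relative strength $\eps\le1$. On the input $\cX+\cZ$, the output of algorithm
\ref{algo} satisfies
\begin{equation}\label{main}
\TV\Big(\cY,\ (3kn)^{-k/2}\,\cS_k(\cX)+\cG\Big)\le C\,\frac{\eps^2m^{k/2}+1}{n},
\end{equation}
where $\cG$ is a noise tensor and $C$ depends only on $k$ and $r$. If $\cX=0$,
then $\cY$ is exactly a noise tensor.
\end{theorem}
\begin{proof}
This is proved in section \ref{app:thm1} of the supplementary material.
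\end{proof}

For $\cX=\gamma\,\bw\otimes\bu\otimes\bv$ we have $\gamma=\eps m^{1/4}n^{1/2}$.
The output signal is then a multiple of $\bw^{\otimes k}$, of relative strength
\begin{equation}\label{strength}
\eps'=(3k)^{-k/2}\eps^k .
\end{equation}
No power of $m$ and no logarithm is lost. The error in \eqref{main} tends to $0$
when $\eps\to0$ and $m\to\infty$, even for $n=m^{k/2}$. This size is within a
factor $m^{1/2+o(1)}$ of the smallest possible for a reduction that keeps
$\bw$, see section \ref{app:size}.

\begin{theorem}\label{thm2}
Fix one of the three families and one of the two tasks. For $d\ge3$, let
$\mathrm H_d$ be the statement that $\Rect(a)$ is hard for every shape $a$ of
order $d$. Then
\[
\mathrm H_3\iff\mathrm H_4\iff\mathrm H_5\iff\cdots
\]
These statements hold if and only if $\Sym(d)$ is hard for every $d$, and if
and only if $\Slice(p)$ is hard for every $p$.
\end{theorem}
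\begin{proof}
This is proved in section \ref{app:thm2} of the supplementary material.
\end{proof}

We return to the problem of \cite{MSC}. Let $J\subset[m]$, let $\bu,\bv\in\R^n$
be unit vectors, and let
\begin{equation}\label{slices}
T_i=\theta\sqrt n\,\bu\bv^t+Z_i\quad(i\in J),\qquad T_i=Z_i\quad(i\notin J).
\end{equation}
For fixed $\theta$ and $i\in J$, the top singular value of $T_i/\sqrt n$
separates from the noise if and only if $\theta>1$ \cite{BGN}. Thus
$\theta\to0$ means a vanishing fraction of the single-slice spectral threshold.

\begin{corollary}\label{cor1}
Consider the model \eqref{slices} as $m\to\infty$.
\begin{enumerate}
\item Let $|J|\le\sqrt m$, $n\ge m^{k/2}$ and $\theta\to0$. Up to $o(1)$ in
total variation, algorithm \ref{algo} outputs a noise tensor plus the constant
$(3k)^{-k/2}\theta^k$ on the block $J^k$.
\item Let $|J|=\sqrt m$. Polynomial-time recovery of the cluster is possible
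for some $n=m^p$ and some $\theta\to0$ if and only if, at some order $d$, a
block $J^d$ with some mean tending to $0$ can be recovered in polynomial time.
The same holds for detection.
\end{enumerate}
\end{corollary}
\begin{proof}
The relative strength of \eqref{slices} is
$\theta|J|^{1/2}m^{-1/4}\le\theta$, and its signal has similarity tensor
$\theta^kn^{k/2}\mathbf 1_J^{\otimes k}$. So the first claim is theorem
\ref{thm1}. For $|J|=\sqrt m$ and $n=m^p$, the model is $\Slice(p)$ for the
cluster family, with $\eps=\theta$. So the second claim is part of theorem
\ref{thm2}. \qed
\end{proof}

Passing through order $3$ also gives new reductions between cubes.

\begin{corollary}\label{cor2}
Let $d>d'\ge2$. If $\Sym(d)$ is hard, then $\Sym(d')$ is hard, in each of the
following cases: $d'$ is even; $d$ is odd; $d\ge2d'$. When $d$ is odd and $d'$
is even, it is enough to assume that the asymmetric problem
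$\Rect(1,\dots,1)$ of order $d$ is hard.
\end{corollary}
\begin{proof}
Let $d=2p+1$ and let $d'$ be even. Merging modes turns an instance of order
$d$, symmetric or not, into an instance of $\Slice(p)$. Since $p\ge d'/2$,
theorem \ref{thm1} maps it to $\Sym(d')$ with the same first factor. By
\eqref{strength}, every target strength $\eps'_m\to0$ is reached from some
$\eps_m\to0$. An algorithm for $\Sym(d')$ below the threshold therefore gives
one at order $d$.

The other cases use standard operations. The partial trace
$m^{-1/2}\sum_i\cT(\,\cdots,i,i)$ maps $\Sym(d)$ exactly to $\Sym(d-2)$, with the
same $\bw$ and $\eps$. This settles the case of equal parities. If $d\ge2d'$ is
even, take partial traces down to order $2d'$ and merge the modes in pairs, as
in section \ref{app:thm2}. \qed
\end{proof}

\noindent{\bf Computational complexity --}
There are $m^{k-1}\le n^2$ products $P_\alpha$. Forming $\Gamma$ and
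factorizing $I-3^{-k}\Gamma$ cost $\cO(n^6)$ operations, and the other steps
cost no more. For every fixed $k$, algorithm \ref{algo} is therefore at most
cubic in the size of its input.

\section{Comparison with existing methods}\label{comparison}

The closest work is that of Bresler and Harbuzova \cite{BH}. They study the
binary family with symmetric noise. That model is equivalent to ours up to a
constant factor in the strength, by averaging or splitting entries and adding
noise. Their Conjecture 2.1 asserts, among other things, that hardness of
tensor PCA at order $d$ implies hardness at every order $d'\le d$. Their
Theorem 2.1 proves this for even $d'$ when $d>3d'/2$, and for odd $d'$ when
$d>3d'$. When all entries are observed, orders of equal parity are related by
the partial trace, an operation used in \cite{HSSS}. The real issue is thus a
change of parity. Corollary \ref{cor2} settles the change from odd to even
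completely, see table \ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & {\bf Reference \cite{BH}} & {\bf This paper}\\
\hline
Odd order $d$ to even order $d'$ & $d>3d'/2$ & $d>d'$\\
\hline
Least odd $d$ for $d'=4,\,6,\,8$ & $7,\ 11,\ 13$ & $5,\ 7,\ 9$\\
\hline
Raising the order & no & from rectangular order $3$\\
\hline
\end{tabular}
\vspace{0.3cm}
\caption{Reductions that preserve the threshold of tensor PCA.}\label{tab}
\end{table}

In one respect the reduction of \cite{BH} is stronger. It squares $\eps$, up
to logarithms, while ours raises $\eps$ to the power $k$. This makes no
difference for definition \ref{below}, but it does for subexponential running
times.

Several ingredients come from earlier work. Splitting a Gaussian observation
into independent copies is the cloning of Brennan, Bresler and Huleihel
\cite{BBH}. Adding noise of complementary covariance after a linear map is
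used in \cite{BB}. For $k=2$ the similarity tensor is a Gram matrix. Gram
matrices of independent copies underlie the reductions of \cite{BH0,BH}, and
their Gaussian approximation is studied in \cite{BBHuang}. For a fixed number
of matrices, the Gaussian fluctuations of traces of products are classical
\cite{MingoSpeicher}. Contractions of copies of a tensor along a graph serve
as statistics in \cite{KMW}. What is new here is the use of a long cycle of
slices as a reduction, and its analysis in total variation, in the presence of
a signal, for as many as $n^2$ traces at once.

\section{Conclusion and future work}\label{ccl}

A $3$-order tensor with few large slices can simulate spiked tensors of every
order at their computational threshold. An algorithm that beats the threshold
at any order, even for a symmetric signal, would beat it for $3$-order tensors
with arbitrary long factors. So the limit met by methods that examine one
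slice at a time, such as MSC, stands or falls with the conjectured limits of
all higher orders.

These results relate conjectures to one another and do not prove them. They
also need rectangular tensors. We do not show that hardness of the cube of
order $3$ implies hardness of the cube of order $4$, and proposition
\ref{prop:size} rules out such a reduction if it must keep an arbitrary first
factor. For tensor PCA, the conjecture of \cite{BH} remains open when $d$ is
even, $d'$ is odd and $d<2d'$, starting with the step from $4$ to $3$. It would
also be useful to close the gap between $m^{(k-1)/2}$ and $m^{k/2}$ for the
size of the slices, and to let the number of clusters grow with $m$.

\newpage
\appendix

\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Notation and standard facts}

In sections \ref{app:gram} and \ref{app:thm1} we assume $n\ge m^{k/2}$. The
letter $C$ denotes constants that depend only on $k$ and $r$, and may change
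from line to line. We may assume that $n$ exceeds any such constant, since
otherwise the bounds to be proved are trivial. A \emph{frame} is an $n\times r$
matrix with orthonormal columns. We use four known facts.

\begin{description}
\item[(F1)] Let $G$ be an $n\times s$ matrix with independent standard normal
entries, $s\le n$. Its smallest singular value has mean at least
$\sqrt n-\sqrt s$, and $\pr(\|G\|>\sqrt n+\sqrt s+x)\le e^{-x^2/2}$ for $x\ge0$
\cite[Theorem II.13]{DS}.

\item[(F2)] Let $Z$ be a $d_1\times d_2$ matrix with centered, jointly Gaussian
entries, and let $\sigma^2=\max(\|\E ZZ^t\|,\|\E Z^tZ\|)$. Then
$\pr(\|Z\|\ge x)\le(d_1+d_2)e^{-x^2/(2\sigma^2)}$ \cite[Theorem 1.5]{Tropp}.

\item[(F3)] Let $H_s$ be independent positive semidefinite $D\times D$
matrices with $\|H_s\|\le R$ and $\|\sum_s\E H_s\|\le\mu$. Then
$\pr(\|\sum_sH_s\|\ge2\mu)\le D(e/4)^{\mu/R}$ \cite[Theorem 1.1]{Tropp}. The
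cited statement has $\|\sum_s\E H_s\|=\mu$, which can be arranged by adding
small deterministic multiples of $I$ to the list.

\item[(F4)] Two Gaussian vectors with covariance $I$ and means at distance
$\Delta$ are at total variation distance $2\Phi(\Delta/2)-1\le\Delta$, where
$\Phi$ is the standard normal distribution function.
\end{description}

\section{A norm bound on products of slices}\label{app:gram}

A \emph{chain} of length $q$ is a family of random $n\times n$ matrices
\begin{equation}\label{chain}
A^{(j)}_i=F_{j-1}B^{(j)}_iF_j^t+W^{(j)}_i,\qquad j\in[q],\ i\in[m].
\end{equation}
Here $F_0,\dots,F_q$ are frames, the $B^{(j)}_i$ are deterministic $r\times r$
matrices with $\sum_i\|B^{(j)}_i\|_F^2\le\sqrt m$ for each $j$, and all entries
of all $W_i^{(j)}$ are independent $\cN(0,1/n)$. The products and the Gram
matrix of the chain are
\[
P_\alpha=A^{(1)}_{\alpha_1}\cdots A^{(q)}_{\alpha_q},\qquad
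\Gamma_{\alpha\beta}=\tfrac1n\tr(P_\alpha P_\beta^t),\qquad\alpha,\beta\in[m]^q .
\]

\begin{lemma}\label{lem:gauge}
The joint law of $\Gamma$ and $(F_0^tP_\alpha F_q)_\alpha$ does not depend on
the frames.
\end{lemma}
\begin{proof}
Let $O_0,\dots,O_q$ be orthogonal matrices. Replace $F_j$ by $O_jF_j$ and
$W^{(j)}_i$ by $O_{j-1}W_i^{(j)}O_j^t$. The noise keeps its law, and $P_\alpha$
becomes $O_0P_\alpha O_q^t$. So $\Gamma$ and $F_0^tP_\alpha F_q$ are unchanged.
Every choice of frames is reached in this way. \qed
\end{proof}

\begin{lemma}\label{lem:gram}
A chain of length $q\le k-1$ satisfies $\|\Gamma\|\le3^q$ with probability at
least $1-C/n$.
\end{lemma}
\begin{proof}
By lemma \ref{lem:gauge}, we may assume that each frame consists of the first
$r$ coordinate vectors. For $s\in[n]$, let $R_s$ be the $m^q\times n$ matrix
whose row $\alpha$ is row $s$ of $P_\alpha$. Then
$\Gamma=\frac1n\sum_sR_sR_s^t$. We prove by induction on $q$ that, with
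probability at least $1-C/n$,
\begin{equation}\label{induction}
\sum_\alpha\|P_\alpha\|^2\le(20m)^q,\qquad
\max_{s\le r}\|R_s\|^2\le Cm^{q/2}\log n,\qquad\|\Gamma\|\le3^q .
\end{equation}
For $q=0$ the only product is $I$, and \eqref{induction} holds. Let
$1\le q\le k-1$, and note that
\begin{equation}\label{room}
m^{q/2}\le n^{q/k}\le n^{1-1/k}.
\end{equation}
Mark with a prime the objects of the chain made of the positions $2,\dots,q$.
Condition on that chain, and assume that it satisfies \eqref{induction} for
$q-1$. We drop the superscript $(1)$, so the new products are $A_iP'_\alpha$.

By (F1), all $W_i$ have norm at most $3$, except with probability $me^{-n/2}$.
Then $\sum_i\|A_i\|^2\le2\sqrt m+18m\le20m$, which gives the first bound in
\eqref{induction}.

Let $Z_s$ be the matrix whose row $(i,\alpha)$ is row $s$ of $W_iP'_\alpha$. The
matrices $Z_1,\dots,Z_n$ are independent, centered and Gaussian, with
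\[
\E Z_sZ_s^t=I_m\otimes\Gamma',\qquad
\E Z_s^tZ_s=\frac mn\sum_\alpha(P'_\alpha)^tP'_\alpha .
\]
Both have norm at most $C(1+m^q/n)$, which is at most $Cm^{q/2}$ by
\eqref{room}. Since $m^q\le n^2$, (F2) and a union bound give, with probability
at least $1-1/n$,
\begin{equation}\label{Zs}
\max_s\|Z_s\|^2\le L:=Cm^{q/2}\log n .
\end{equation}
For $s>r$ we have $R_s=Z_s$. For $s\le r$ we have
\[
R_s=Z_s+\sum_{s'\le r}\mathbf b_{ss'}\otimes R'_{s'},\qquad
\mathbf b_{ss'}=(B_i(s,s'))_{i\in[m]},\qquad\|\mathbf b_{ss'}\|_2\le m^{1/4}.
\]
With \eqref{Zs} and the induction hypothesis, this gives the second bound in
\eqref{induction}.

By that bound and \eqref{room}, the terms $s\le r$ contribute at most
$Cn^{-1/k}\log n\le1$ to $\|\Gamma\|$. For the other terms, apply (F3) to
$H_s=\frac1nZ_sZ_s^t\,\mathbf 1\{\|Z_s\|^2\le L\}$, $s>r$, with $\mu=3^{q-1}$ and
$R=L/n\le Cn^{-1/k}\log n$. Their sum has norm at most $2\cdot3^{q-1}$, except
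with probability $n^2(e/4)^{1/R}\le C/n$. On the event \eqref{Zs} the truncation
has no effect. Hence $\|\Gamma\|\le1+2\cdot3^{q-1}\le3^q$. \qed
\end{proof}

\section{Proofs of theorems}

\subsection{Fundamental lemma on bilinear perturbations}

\begin{lemma}\label{lem:mask}
Let $n\ge12r$, and let $F_0,\dots,F_q$ be independent uniformly distributed
frames. Let
\[
\by=\sum_{0\le b<c\le q}L_{bc}(F_b,F_c),
\]
where the $L_{bc}$ are deterministic bilinear maps with values in $\R^D$, and
let $\Sigma=\E\,\by\by^t$. If $\bg\sim\cN(0,I_D)$ is independent of $\by$, then
\[
\TV(\by+\bg,\ \bg)\le7\,\|\Sigma\|_F .
\]
\end{lemma}
\begin{proof}
We first show that, for every $\bz\in\R^D$,
\begin{equation}\label{mgf}
\bz^t\Sigma\bz\le\tfrac1{32}\quad\Longrightarrow\quad
\E e^{\langle\bz,\by\rangle}\le1+5\,\bz^t\Sigma\bz .
\end{equation}
Let $\mathbf f_b\in\R^{nr}$ list the entries of $F_b$. This vector has mean $0$
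and covariance $I/n$. Write
$\langle\bz,\by\rangle=\psi(F):=\sum_{b<c}\mathbf f_b^t\,\Xi_{bc}\,\mathbf f_c$.
Distinct terms of this sum are uncorrelated, so
$\bz^t\Sigma\bz=n^{-2}\sum_{b<c}\|\Xi_{bc}\|_F^2$.

Realize the frames through the polar decompositions $G_b=F_b(G_b^tG_b)^{1/2}$ of
independent $n\times r$ standard Gaussian matrices. The two factors are
independent. By rotation invariance $\E(G_b^tG_b)^{1/2}=\rho I$ for a scalar
$\rho$, and $\rho\ge\sqrt n-\sqrt r\ge\sqrt{n/2}$ by (F1). Thus
$\E[\psi(G)\mid F]=\rho^2\psi(F)$, and Jensen's inequality gives
$\E e^{\psi(F)}\le\E e^{\psi(G)/\rho^2}$.

Now $\psi(G)/\rho^2$ is a quadratic form in independent standard normal
variables. Its symmetric matrix $H$ has trace $0$, and
\[
\|H\|_F^2=\frac1{2\rho^4}\sum_{b<c}\|\Xi_{bc}\|_F^2\le2\,\bz^t\Sigma\bz\le\frac1{16}.
\]
So its eigenvalues satisfy $|h_j|\le1/4$. Since $-\log(1-x)\le x+x^2$ for
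$|x|\le1/2$,
\[
\E e^{\psi(G)/\rho^2}=\prod_j(1-2h_j)^{-1/2}\le e^{2\|H\|_F^2}
\le e^{4\bz^t\Sigma\bz}\le1+5\,\bz^t\Sigma\bz .
\]
This proves \eqref{mgf}.

We finish with the truncated second moment method. Let
$\cE=\{\bz:\bz^t\Sigma\bz\le1/32\}$. Since $\E\,\by^t\Sigma\by=\|\Sigma\|_F^2$,
Markov's inequality gives $\pr(\by\notin\cE)\le32\|\Sigma\|_F^2$. The density of
$\by+\bg$ with respect to the law of $\bg$ is at least
\[
\ell(\mathbf x)=\E\big[\mathbf 1\{\by\in\cE\}\,
e^{\langle\by,\mathbf x\rangle-\|\by\|_2^2/2}\big].
\]
We have $\E\,\ell(\bg)=\pr(\by\in\cE)$. With an independent copy $\by'$ of
$\by$, inequality \eqref{mgf} gives
\[
\E\,\ell(\bg)^2=\E\big[\mathbf 1\{\by,\by'\in\cE\}\,e^{\langle\by,\by'\rangle}\big]
\le\pr(\by\in\cE)+5\|\Sigma\|_F^2 .
\]
Hence $\E(1-\ell(\bg))^2\le\pr(\by\notin\cE)+5\|\Sigma\|_F^2\le37\|\Sigma\|_F^2$.
The total variation distance is at most $\E(1-\ell(\bg))_+$, which is at most
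$\sqrt{37}\,\|\Sigma\|_F$. \qed
\end{proof}

\subsection{Proof of theorem \ref{thm1}}\label{app:thm1}

Put $q=k-1$ and $\kappa=3^{k/2}$.

\medskip\noindent{\bf The chain --}
The columns of all the slices $X_i$ lie in one space of dimension $r$, and so do
their rows. Hence $X_i=UD_iV^t$ for two frames $U,V$ and $r\times r$ matrices
$D_i$, with $\sum_i\|D_i\|_F^2=\|\cX\|_F^2=\eps^2n\sqrt m$. Since $Q$ is
orthogonal, the $\cT^{(j)}$ are independent, and each is $\cX/\sqrt k$ plus a
noise tensor. So the matrices $A_i^{(j)}$, $j\in[k]$, have the form
\eqref{chain}, with
\[
(F_j,\ B_i^{(j)})=
\begin{cases}
(V,\ D_i/\sqrt{kn})&\text{for odd }j,\\
(U,\ D_i^t/\sqrt{kn})&\text{for even }j,
\end{cases}
\]
and $F_0=U$. As $k$ is even, $F_k=F_0$. For each $j$,
\begin{equation}\label{tau}
\sum_i\|B_i^{(j)}\|_F^2\le\tau:=\eps^2\sqrt m\le\sqrt m .
\end{equation}
The matrices $P_\alpha$ and $\Gamma$ of the algorithm are those of the chain
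made of the first $q$ positions.

\medskip\noindent{\bf The noise is white --}
Define the tensor $\cM(\alpha,i)=\tr(F_0^tP_\alpha F_qB_i^{(k)})$. Then
\[
\tr(P_\alpha A_i^{(k)})=\cM(\alpha,i)+\tr(P_\alpha W_i^{(k)}).
\]
Condition on the first $q$ positions, which determine $\cM$ and $\Gamma$. The
vectors $(\tr(P_\alpha W_i^{(k)}))_\alpha$, $i\in[m]$, are then independent with
law $\cN(0,\Gamma)$. If $\|\Gamma\|\le\kappa^2$, the output is therefore
Gaussian, with mean $\cM/\kappa$ and identity covariance. If $\cX=0$, then
$\cM=0$, and the output is a noise tensor whatever $\Gamma$ is. This proves the
last claim of the theorem. In general, lemma \ref{lem:gram} gives
\begin{equation}\label{step1}
\TV(\cY,\ \cM/\kappa+\cG)\le C/n,
\end{equation}
where $\cG$ is a noise tensor independent of $\cM$.

From here on only the law of $\cM$ matters. By lemma \ref{lem:gauge}, we may
take $F_0,\dots,F_q$ to be independent uniform frames, independent of the
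matrices $W_i^{(j)}$.

\medskip\noindent{\bf Expansion of the mean --}
Expand each factor of $P_\alpha$ into signal and noise. This gives
$\cM=\sum_{S\subset[q]}\cM^S$, where $S$ is the set of positions at which the
noise is chosen. For an interval $K=\{b,\dots,c\}\subset[q]$ and
$\beta\in[m]^K$, put
\[
W^K_\beta=W^{(b)}_{\beta_b}\cdots W^{(c)}_{\beta_c},\qquad
E^K_\beta=F_{b-1}^tW_\beta^KF_c .
\]
Because $F_j^tF_j=I$, the entry $\cM^S(i_1,\dots,i_k)$ is the trace of an ordered
product of $r\times r$ matrices. There is one factor $B^{(j)}_{i_j}$ for each
$j\in[k]\setminus S$, and one factor $E^K_{(i_j)_{j\in K}}$ for each maximal
interval $K$ of $S$. In particular,
\begin{equation}\label{step2}
\cM^\emptyset=(kn)^{-k/2}\,\cS_k(\cX),
\end{equation}
so $\cM^\emptyset/\kappa$ is the signal in \eqref{main}.

\medskip\noindent{\bf Several intervals --}
Suppose that $S$ has $h\ge2$ maximal intervals. Then $k-|S|\ge2$. Given the
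frames, the factors $E^K_\beta$ of different intervals are independent. Each of
their entries has second moment $1/n$, because
$\E\|W\mathbf x\|_2^2=\|\mathbf x\|_2^2$ and
$\E(\mathbf f^tW\mathbf x)^2=\|\mathbf x\|_2^2/n$ for a noise factor $W$, a fixed
vector $\mathbf x$ and a unit vector $\mathbf f$. The trace of a product of two or
more matrices is bounded by the product of their Frobenius norms. With
\eqref{tau}, we obtain
\[
\E\|\cM^S\|_F^2\le\tau^{k-|S|}\,m^{|S|}\Big(\frac{r^2}n\Big)^{h}
\le C\,\frac{\eps^4m^k}{n^2}.
\]
Let $\by=\kappa^{-1}\sum_K\cM^K$, where the sum runs over the nonempty intervals
$K\subset[q]$. Apply (F4) conditionally on everything except $\cG$. This gives
\begin{equation}\label{step3}
\TV\big(\cM/\kappa+\cG,\ \cM^\emptyset/\kappa+\by+\cG\big)
\le C\,\frac{\eps^2m^{k/2}}{n}.
\end{equation}

\medskip\noindent{\bf One interval --}
Let $K=\{b,\dots,c\}$. Split an index in $[m]^k$ into $\beta\in[m]^K$ and
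$\delta\in[m]^{[k]\setminus K}$. By cyclicity of the trace,
\[
\cM^K(\beta,\delta)=\tr\big(F_{b-1}^tW_\beta^KF_c\,B_\delta\big),\qquad
B_\delta=B^{(c+1)}_{\delta_{c+1}}\cdots B^{(k)}_{\delta_k}\,
B^{(1)}_{\delta_1}\cdots B^{(b-1)}_{\delta_{b-1}} .
\]
Now condition on all the matrices $W_i^{(j)}$. Then $\cM^K$ is a bilinear
function of $(F_{b-1},F_c)$, and different intervals use different pairs of
frames. So lemma \ref{lem:mask} applies to $\by$, and the terms $\cM^K$ are
uncorrelated. The entries of a uniform frame are uncorrelated with variance
$1/n$. Hence the covariance of $\cM^K$ is $\frac1n\Gamma^K\otimes\Lambda^K$,
where
\[
\Gamma^K_{\beta\beta'}=\tfrac1n\tr\big(W^K_\beta(W^K_{\beta'})^t\big),\qquad
\Lambda^K_{\delta\delta'}=\tr(B_\delta B_{\delta'}^t).
\]
The matrix $\Lambda^K$ is positive semidefinite, so \eqref{tau} gives
\[
\|\Lambda^K\|_F\le\tr\Lambda^K=\sum_\delta\|B_\delta\|_F^2\le\tau^{k-|K|}.
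\]
The matrix $\Gamma^K$ is the Gram matrix of a chain with no signal. By lemma
\ref{lem:gram}, except with probability $C/n$, every $K$ satisfies
$\|\Gamma^K\|\le\kappa^2$, and thus $\|\Gamma^K\|_F\le\kappa^2m^{|K|/2}$. On this
event the conditional covariance $\Sigma$ of $\by$ obeys
\[
\|\Sigma\|_F\le\frac1n\sum_Km^{|K|/2}\,\tau^{k-|K|}
=\frac{m^{k/2}}n\sum_K\eps^{2(k-|K|)}\le k^2\,\frac{\eps^2m^{k/2}}n,
\]
since $|K|\le k-1$ and $\eps\le1$. We apply lemma \ref{lem:mask} and average over
the $W_i^{(j)}$:
\begin{equation}\label{step4}
\TV(\by+\cG,\ \cG)\le7k^2\,\frac{\eps^2m^{k/2}}n+\frac Cn .
\end{equation}
The tensor $\cM^\emptyset$ is deterministic. So \eqref{step1}, \eqref{step2},
\eqref{step3} and \eqref{step4} give \eqref{main} by the triangle inequality.
\qed

\subsection{Proof of theorem \ref{thm2}}\label{app:thm2}

In this proof, ``solvable'' means solvable below the threshold. Merging modes
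keeps the noise standard and keeps the relative strength. The merged factors
stay in the family, which is closed under tensor products. For recovery we use
one more observation. Suppose that a unit vector has correlation $1-o(1)$ with
$\pm\bw^{\otimes s}$. As an $m\times m^{s-1}$ matrix, it is within $o(1)$ of
$\pm\bw(\bw^{\otimes(s-1)})^t$ in Frobenius norm, so its top left singular
vector recovers $\bw$.

We show that the following statements are equivalent.
\begin{enumerate}
\item $\Rect(a)$ is solvable for some shape $a$, of any order.
\item $\Sym(d)$ is solvable for some $d$.
\item $\Slice(p)$ is solvable for all large $p$.
\item For every $d\ge3$, $\Rect(a)$ is solvable for some shape $a$ of order $d$.
\end{enumerate}

$1\Rightarrow2$. Let $d=\sum_ja_j$. Merging the modes in groups of sizes
$a_1,a_2,\dots$ turns an instance of $\Sym(d)$ into an instance of $\Rect(a)$.

$2\Rightarrow3$. Let $k=2d$. Merging the modes in pairs turns $\Sym(k)$ at size
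$m$ into $\Sym(d)$ at size $m^2$. So some algorithm solves $\Sym(k)$ at a
strength $\eps'_m\to0$. Let $p\ge k/2$ and $\eps_m=\sqrt{3k}\,(\eps'_m)^{1/k}$.
Then $\eps_m\to0$, and the decay is polynomial if that of $\eps'_m$ is. Apply
algorithm \ref{algo} to an instance of $\Slice(p)$ of strength $\eps_m$. By
theorem \ref{thm1} and \eqref{strength}, the output is within
$C(\eps_m^2+m^{-p})=o(1)$ in total variation of an instance of $\Sym(k)$ of
strength $\eps'_m$, with the same $\bw$. The bound is uniform in $\bw,\bu,\bv$,
and a noise tensor is sent to a noise tensor. Running the algorithm for
$\Sym(k)$ on the output therefore solves $\Slice(p)$.

$3\Rightarrow4$. Take $p\ge d$ large, and let $a=(1,\,p,\,p-d+3,\,1,\dots,1)$
have order $d$. Merging the last $d-2$ modes turns an instance of $\Rect(a)$
into an instance of $\Slice(p)$.

$4\Rightarrow1$ is immediate.

If one $\mathrm H_d$ fails, then statement 1 holds, and by statement 4 all of
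them fail. Thus the failure of each $\mathrm H_d$ is equivalent to statement 2.
Finally, if a single $\Slice(p)$ is solvable, then so is its special case
$\Rect(1,p,p)$, and statement 1 holds. So statement 3 is equivalent to the
solvability of $\Slice(p)$ for some $p$. Taking negations gives the theorem.
\qed

\section{A necessary condition on the size of the slices}\label{app:size}

\begin{proposition}\label{prop:size}
Let $m\ge2$ and fix unit vectors $\bu,\bv\in\R^n$. Suppose that a randomized
map, efficient or not, sends $\gamma\,\bw\otimes\bu\otimes\bv+\cZ$ to within
$1/5$ in total variation of $\gamma'\bw^{\otimes k}+\cG$, for every unit vector
$\bw\in\R^m$. Then $\gamma'\le3\max(\gamma,1)$. In particular, if the input has
relative strength at most $1$ and the output has relative strength $m^{-o(1)}$,
then $n\ge m^{(k-1)/2-o(1)}$.
\end{proposition}
\begin{proof}
Take unit vectors $\bw,\bw'$ at distance $\Delta=1/\max(\gamma,1)$. By (F4), the
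two inputs are within $2\Phi(1/2)-1<0.39$ in total variation. A randomized map
cannot increase this distance, so the two targets are within $0.79$. As
$2\Phi(3/2)-1>0.86$, their means are at distance less than $3$. On the other
hand $\langle\bw,\bw'\rangle\in[0,1]$, so
\[
\|\bw^{\otimes k}-\bw'^{\otimes k}\|_F^2=2-2\langle\bw,\bw'\rangle^k
\ge2-2\langle\bw,\bw'\rangle=\Delta^2 .
\]
Hence $\gamma'\Delta\le3$. The last claim follows from $\gamma\le(mn^2)^{1/4}$
and $\gamma'=m^{k/4-o(1)}$. \qed
\end{proof}

\end{document}
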